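\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{FPI extends, with acceleration, to every absolute value equation that is uniquely solvable for all right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SOR-like iteration and the fixed point iteration (FPI) solve the absolute value equation $Ax-|x|=b$ when $\|A^{-1}\|_2<1$. We assume only that the equation has a unique solution for every $b\in\R^n$. Let $c_p$ be the maximum of $\|(A-\Lambda)^{-1}\|_p$ over diagonal $\Lambda$ with $|\Lambda|\le I$. When the scalar parameter of FPI is replaced by the best correction that can be computed from $A$ and the residual, the contraction factor in the maximum norm is exactly $c_\infty/(1+c_\infty)$. This correction solves a linear program. We then give two inverse-free iterations that approximate it and need no knowledge of $c_p$. Put $c=\max\{1,c_p\}$, $\kappa=(1+\|A\|_p)c$ and $\ell=\log(2nc)$. The residual is reduced by a factor $\varepsilon$ with $O(\kappa c\log(1/\varepsilon))$ matrix--vector products for $p=2$, and with $O(\kappa(\sqrt{c\ell}+\ell)\log(1/\varepsilon))$ products for $p=\infty$. Up to logarithms, the second bound is at most $\kappa^{3/2}$, and it carries over to every linear complementarity problem with a P-matrix. Methods that propagate information along the graph of $A$ need $\Omega(\kappa\log(1/\varepsilon))$ products in large dimension. For bounded $c$, both iterations are therefore optimal in this class, the second up to the factor $\ell$.
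\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b
\end{equation}
with data $A\in\R^{n\times n}$ and $b\in\R^n$, and the square generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
Cx-D|x|=g.
\end{equation}
Both are reformulations of the linear complementarity problem (LCP) \cite{mame2006}, and they occur in interval analysis \cite{rohn1989}. The survey \cite{survey} describes their theory and applications.

Two standard solvers for \eqref{eq:ave} are the SOR-like iteration of Ke and Ma \cite{kema2017},
\begin{equation}\label{eq:sor}
x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\qquad
y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|,
\end{equation}
and the fixed point iteration (FPI) of Ke \cite{ke2020},
\begin{equation}\label{eq:fpi}
x^{(k+1)}=A^{-1}(y^{(k)}+b),\qquad
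y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.
\end{equation}
Liu, Luo, Chen and Han bounded the error of each method by a nonnegative $2\times2$ matrix and obtained the following result.

\begin{theorem}[\cite{llch2024}]\label{thm:llch}
Let $\nu=\|A^{-1}\|_2<1$. Then \eqref{eq:sor} converges for $0<\omega<2/(1+\sqrt\nu)$, and \eqref{eq:fpi} converges for $0<\tau<2/(1+\nu)$. The spectral radii of the two bounding matrices are smallest at $\omega=1$ and $\tau=1$, where the methods coincide.
\end{theorem}

One purpose of \cite{llch2024} was to make the convergence condition of FPI agree with the solvability condition $\nu<1$ of \cite{mame2006}. That condition is only sufficient. The exact one is as follows, where $\cD$ is the set of diagonal matrices with diagonal entries in $[-1,1]$.

\begin{proposition}[\cite{wuli2018,wush2021}; see also \cite{rohn1989}]\label{pro:us}
GAVE \eqref{eq:gave} has a unique solution for every $g$ if and only if $C-D\Lambda$ is nonsingular for every $\Lambda\in\cD$. In particular, AVE \eqref{eq:ave} has a unique solution for every $b$ if and only if $A-\Lambda$ is nonsingular for every $\Lambda\in\cD$.
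\end{proposition}

We call such equations \emph{regular}. For a regular AVE, Zamani and Hlad\'ik \cite{zahl2023} introduced the condition number
\begin{equation}\label{eq:cp}
c_p=\max_{\Lambda\in\cD}\|(A-\Lambda)^{-1}\|_p
\end{equation}
and showed that computing $c_\infty$ is NP-hard. On a regular AVE, both \eqref{eq:sor} and \eqref{eq:fpi} can be unstable for every positive parameter (Example~\ref{ex:unstable}). This leads to two questions. What replaces the optimal parameter of Theorem~\ref{thm:llch} on the whole regular class? How much more does a regular AVE cost than a linear system with the same conditioning?

Explicit rates for inexpensive iterations are usually proved under contraction or monotonicity assumptions; recent examples are \cite{chyh2023,xiqh2025,waxi2026}. The whole regular class is covered by pivoting \cite{rohn1989} and by interior point methods \cite{kmny1991}, which solve a new linear system in each step. Projection methods also have convergence guarantees under P-matrix assumptions \cite{alct2023,alle2022}. We know of no published bound for the whole class that counts matrix--vector products, depends at most logarithmically on $n$, and is subquadratic in the condition number. For a nonsymmetric linear system with condition number $\kappa$, steepest descent on the residual needs about $\kappa^2$ products, whereas the optimal number is about $\kappa$ \cite{nemi1992}. The usual acceleration arguments do not apply to \eqref{eq:ave}, because its squared residual is neither convex nor smooth.

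Write $c=\max\{1,c_p\}$, $\kappa=(1+\|A\|_p)c$ and $\ell=\log(2nc)$. For every regular AVE we prove the following.

\begin{enumerate}
\item Among all corrections computed from $A$ and the current residual, the best one has the worst-case contraction factor $c_\infty/(1+c_\infty)$ in the maximum norm (Theorem~\ref{thm:opt}). A variant finds the exact solution with $O(nc\log(2c))$ linear programs, where $p=\infty$ (Theorem~\ref{thm:finite}).

\item The residual can be reduced by a factor $\varepsilon$ with
\[
O\bigl(\kappa c\log(1/\varepsilon)\bigr)\quad(p=2),\qquad
O\bigl(\kappa(\sqrt{c\ell}+\ell)\log(1/\varepsilon)\bigr)\quad(p=\infty)
\]
matrix--vector products (Theorems~\ref{thm:two} and~\ref{thm:main}). No linear system is solved and $c$ need not be known. The second bound is our main result. Since $c\le\kappa$, it is at most $\kappa^{3/2}$ up to logarithms. It extends to regular GAVEs and to all P-matrix LCPs.
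\end{enumerate}

We also show that local methods, which include both iterations in item 2, need $\Omega(\kappa\log(1/\varepsilon))$ products in the worst case (Proposition~\ref{pro:lower}). This matches item 2 for bounded $c$, up to the factor $\ell$ when $p=\infty$. For large $c$, a gap of $\sqrt c$ remains in the maximum norm, and a gap of $c$ in the Euclidean norm.

Section~\ref{sec:pre} constructs a convex upper bound for the residual. Section~\ref{sec:opt} minimizes it exactly, and Section~\ref{sec:acc} minimizes smoothed versions of it approximately. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes.

\textbf{Notation.} Absolute values, inequalities, squares, exponentials, quotients, $\max$ and $\min$ of vectors are taken entrywise, and $\circ$ is the entrywise product. We write $v_+=\max\{v,0\}$, $v_-=\max\{-v,0\}$ and $\one=(1,\dots,1)^\top$. For $r\in\R^n$ we put $\bar r=(r,-r)\in\R^{2n}$. The two halves of $z\in\R^{2n}$ are $z'$ and $z''$. Throughout, $p\in\{2,\infty\}$, $p^*$ is the conjugate exponent, and $0<\varepsilon\le1/2$. A \emph{product} is a multiplication of a vector by $A$, $A^\top$, $|A|$ or $|A|^\top$. The iterations of Section~\ref{sec:acc} use $O(n)$ further scalar operations per product, exponentials included. Arithmetic is exact, and all constants in $O(\cdot)$ are absolute.

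\section{Preliminaries}\label{sec:pre}
In order to include GAVE later, we work with
\[
F(x)=Ax-E|x|-b,
\]
where $E$ is a diagonal matrix with diagonal entries in $\{0,1\}$. AVE \eqref{eq:ave} is the case $E=I$. We call $F$ regular if $A-E\Lambda$ is nonsingular for all $\Lambda\in\cD$, and we define $c_p$ as in \eqref{eq:cp} with $A-E\Lambda$ in place of $A-\Lambda$. The first lemma is essentially the error bound of \cite{zahl2023}.

\begin{lemma}\label{lem:slope}
For all $x,h\in\R^n$ there is $\Lambda\in\cD$ with $F(x+h)-F(x)=(A-E\Lambda)h$. If $F$ is regular and $F(x^{(k)})\to0$, then $F$ has a unique zero $x_*$, and $\|x^{(k)}-x_*\|_p\le c_p\|F(x^{(k)})\|_p$.
\end{lemma}

\begin{proof}
The first claim follows from $\bigl||x+h|-|x|\bigr|\le|h|$. It gives $\|h\|_p\le c_p\|F(x+h)-F(x)\|_p$. Hence $F$ is injective and $\{x^{(k)}\}$ is a Cauchy sequence, whose limit is a zero of $F$.
\end{proof}

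\begin{lemma}\label{lem:dual}
If $F$ is regular, then
\[
\min_{\|u\|_{p^*}=1}\bigl\|(|A^\top u|-E|u|)_+\bigr\|_{p^*}=1/c_p .
\]
\end{lemma}

\begin{proof}
The $i$th entry of $(A-E\Lambda)^\top u$ depends on $\Lambda$ only through $\Lambda_{ii}$. Its smallest modulus is the $i$th entry of $(|A^\top u|-E|u|)_+$. The left-hand side therefore equals
\[
\min_{\Lambda\in\cD}\ \min_{\|u\|_{p^*}=1}\|(A-E\Lambda)^\top u\|_{p^*}=\min_{\Lambda\in\cD}\|(A-E\Lambda)^{-1}\|_p^{-1}. \qedhere
\]
\end{proof}

All our methods are built on the matrix
\begin{equation}\label{eq:G}
G=\begin{bmatrix}E+A&E-A\\E-A&E+A\end{bmatrix},\qquad \|G\|_p\le2(1+\|A\|_p).
\end{equation}

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(a)] If $r=F(x)$ and $0\le z\in\R^{2n}$, then $\overline{F(x+z'-z'')}\le\bar r+Gz$.
\item[(b)] Let $F$ be regular and $0\le w\in\R^{2n}$. Put $u=w'-w''$ and $\mu=\min\{w',w''\}$. Then
\[
\|(G^\top w)_-\|_{p^*}\ge\|u\|_{p^*}/c_p-2\|\mu\|_{p^*}.
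\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h=z'-z''$. By Lemma~\ref{lem:slope}, $\pm F(x+h)\le\pm(r+Ah)+E|h|$, and $|h|\le z'+z''$.

(b) With $s=w'+w''=|u|+2\mu$ we have
\begin{equation}\label{eq:Gt}
G^\top w=(Es+A^\top u,\ Es-A^\top u).
\end{equation}
For each $i$, at most one of the entries $i$ and $n+i$ is negative. Hence $\|(G^\top w)_-\|_{p^*}=\|(|A^\top u|-Es)_+\|_{p^*}$. Now use $(|A^\top u|-E|u|)_+\le(|A^\top u|-Es)_++2\mu$ and Lemma~\ref{lem:dual}.
\end{proof}

The last lemma is the first inequality of \cite[Theorem 2]{nest2005} for the prox-function $\frac12\|z\|_2^2$, combined with the convexity of $f$.

\begin{lemma}[\cite{nest2005}]\label{lem:nest}
Let $f$ be convex on $\R^N$, with a gradient that is $\mathcal L$-Lipschitz in the Euclidean norm. Started at $0$, Nesterov's method on the nonnegative orthant uses $K$ gradients and $O(KN)$ other operations to find $\tilde z\ge0$ such that
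\[
f(\tilde z)\le f(z)+2\mathcal L\|z\|_2^2/K^2\qquad\text{for all }z\ge0 .
\]
\end{lemma}

\section{Optimal correction and new convergence result of FPI}\label{sec:opt}
In this section $E=I$.

\subsection{Optimal correction}
In \eqref{eq:fpi}, the residual of $x^{(k+1)}$ is $r=y^{(k)}-|x^{(k+1)}|$. Thus FPI moves from $x$ to $x+h$ with $h=-\tau A^{-1}r$. For an arbitrary correction $h$, Lemma~\ref{lem:slope} gives
\begin{equation}\label{eq:major}
|F(x+h)|\le|r+Ah|+|h|,
\end{equation}
a bound of the type used by Oettli and Prager \cite{oepr1964}. For $h=-\tau A^{-1}r$ it yields the factor $|1-\tau|+\tau\nu$ that is minimized in \cite{llch2024}. We minimize over all $h$ instead. The problem
\begin{equation}\label{eq:phi}
\varphi(r)=\min_{h\in\R^n}\bigl\|\,|r+Ah|+|h|\,\bigr\|_\infty
\end{equation}
is a linear program.

\begin{algorithm}[htp]
\caption{FPI with optimal correction}\label{alg:opt}
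Choose $x^{(0)}\in\R^n$. For $k=0,1,\dots$, find a minimizer $h^{(k)}$ of \eqref{eq:phi} with $r=F(x^{(k)})$, and set $x^{(k+1)}=x^{(k)}+h^{(k)}$.
\end{algorithm}

\begin{theorem}\label{thm:opt}
Let AVE \eqref{eq:ave} be regular and let $\vartheta=c_\infty/(1+c_\infty)$.
\begin{enumerate}
\item[(a)] For all $b$ and $x^{(0)}$, Algorithm~\ref{alg:opt} satisfies $\|F(x^{(k+1)})\|_\infty\le\vartheta\|F(x^{(k)})\|_\infty$ and converges to the unique solution.
\item[(b)] For every rule that determines $h$ from $A$ and $r=F(x)$ alone, there are $b$ and $x$ with $\|F(x+h)\|_\infty\ge\vartheta\|F(x)\|_\infty>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\varphi(r)=\min_{z\ge0}\max_j(\bar r+Gz)_j$. By linear programming duality,
\[
\varphi(r)=\max\{\bar r^\top w:\ w\ge0,\ \one^\top w=1,\ G^\top w\ge0\}.
\]
Put $u=w'-w''$ and $s=w'+w''$. By \eqref{eq:Gt}, the constraints say that $\max\{|u|,|A^\top u|\}\le s$ and $\one^\top s=1$. Eliminating $s$ gives
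\[
\varphi(r)=\max\bigl\{r^\top u:\ \|u\|_1+\|(|A^\top u|-|u|)_+\|_1\le1\bigr\}.
\]
By Lemma~\ref{lem:dual}, the largest value of $\|u\|_1$ on this set is $1/(1+1/c_\infty)=\vartheta$. Therefore
\begin{equation}\label{eq:value}
\max_{\|r\|_\infty=1}\varphi(r)=\vartheta .
\end{equation}
Part (a) follows from \eqref{eq:major}, \eqref{eq:value} and Lemma~\ref{lem:slope}.

For (b), let $r$ attain the maximum in \eqref{eq:value}, and let $h$ be the correction assigned to $r$. Choose $\sigma\in\{\pm1\}^n$ with $|r+Ah-\sigma\circ h|=|r+Ah|+|h|$. Put $x=\|h\|_\infty\sigma$ and $b=Ax-|x|-r$. Then $F(x)=r$ and $|x+h|-|x|=\sigma\circ h$. So equality holds in \eqref{eq:major}, and $\|F(x+h)\|_\infty\ge\varphi(r)=\vartheta$.
\end{proof}

\begin{remark}
The choice $h=-A^{-1}r$ shows that $\vartheta\le\|A^{-1}\|_\infty$. If $r$ has no zero entry, a step of Algorithm~\ref{alg:opt} is a step of \eqref{eq:fpi} with the componentwise parameters $\tau_i=-(Ah)_i/r_i$. The proof uses only the nonsingularity of the matrices $A-\Lambda$, so it also proves the sufficiency part of Proposition~\ref{pro:us} for AVE constructively.
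\end{remark}

\subsection{Finite termination}
Using the signs of the iterate as well gives the exact solution. For a diagonal matrix $S$ with $|S|=I$, consider
\begin{equation}\label{eq:lp}
\min_{x,t}\ t\quad\text{subject to}\quad (A-S)x-b\le t\one,\qquad (A\pm I)x-b\ge-t\one .
\end{equation}
Start with any such $S_0$. Let $(x^{(k)},t_k)$ solve \eqref{eq:lp} with $S=S_k$, and choose $S_{k+1}$ with $S_{k+1}x^{(k)}=|x^{(k)}|$. This is a maximum-norm relative of Mangasarian's successive linearization \cite{mang2007}. The counting argument below follows Ye's analysis of policy iteration \cite{ye2011}. For bounds on sign changes under a contraction assumption, see \cite{chxi2026}.

\begin{theorem}\label{thm:finite}
Let AVE \eqref{eq:ave} be regular and let $J=1+\lceil(1+c_\infty)\ln(2+2c_\infty)\rceil$. Then $x^{(nJ)}=x_*$ for every $b$ and $S_0$.
\end{theorem}

\begin{proof}
Since $F(x)\le(A-S)x-b$, every feasible point of \eqref{eq:lp} has $\|F(x)\|_\infty\le t$. Let $h$ minimize \eqref{eq:phi} for $r=F(x^{(k)})$. Then $(A-S_{k+1})(x^{(k)}+h)-b=r+Ah-S_{k+1}h$. Together with \eqref{eq:major}, this shows that $(x^{(k)}+h,\varphi(r))$ is feasible for $S_{k+1}$. Hence $t_{k+1}\le\vartheta t_k$.

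Let $\beta_k$ be the largest $|(x_*)_i|$ with $(S_kx_*)_i<0$, and let $\beta_k=0$ if there is no such $i$. The point $(x_*,2\beta_k)$ is feasible for $S_k$, so $t_k\le2\beta_k$. Moreover, $\beta_{k+1}\le\|x^{(k)}-x_*\|_\infty\le c_\infty t_k$. It follows that $\beta_{k+J}\le2c_\infty\vartheta^{J-1}\beta_k$, where $2c_\infty\vartheta^{J-1}<1$. As $\beta_k$ takes at most $n$ positive values, $\beta_{nJ}=0$ and thus $t_{nJ}=0$.
\end{proof}

\section{Accelerated inverse-free iterations}\label{sec:acc}
The bound in Lemma~\ref{lem:G}(a) is linear in $z$. Applying a smooth, convex and nondecreasing function to it gives a smooth convex problem, which can be accelerated. We first do this in the Euclidean norm, where the argument is short.

\subsection{Convergence in the Euclidean norm}

\begin{algorithm}[htp]
\caption{Inverse-free iteration for the Euclidean norm}\label{alg:two}
Choose $x^{(0)}$, a number $L\ge1+\|A\|_2$ and an integer $K\ge1$. For $k=0,1,\dots$, put $r=F(x^{(k)})$ and apply the method of Lemma~\ref{lem:nest}, with $K$ gradients and $\mathcal L=4L^2$, to
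\[
f(z)=\tfrac12\|(\bar r+Gz)_+\|_2^2 .
\]
With its output $\tilde z$, set $x^{(k+1)}=x^{(k)}+\tilde z'-\tilde z''$.
\end{algorithm}

\begin{theorem}\label{thm:two}
Let $F$ be regular, $c=\max\{1,c_2\}$ and $\lambda=16L^2/K^2$. Algorithm~\ref{alg:two} satisfies
\[
\|F(x^{(k+1)})\|_2^2\le\Bigl(1+\frac1{(\lambda+2)c^2}\Bigr)^{-1}\|F(x^{(k)})\|_2^2 .
\]
With $K=\lceil4L\rceil$, it reduces $\|F\|_2$ by a factor $\varepsilon$ using $O(Lc^2\log(1/\varepsilon))$ products, all with $A$ or $A^\top$.
\end{theorem}

\begin{proof}
Let $z$ minimize $f(z)+\frac\lambda2\|z\|_2^2$ over $z\ge0$. Put $w=(\bar r+Gz)_+$ and $V=\|w\|_2^2+\lambda\|z\|_2^2$. By Lemmas~\ref{lem:G}(a) and~\ref{lem:nest},
\[
\|F(x^{(k+1)})\|_2^2\le2f(\tilde z)\le V .
\]
The optimality condition for $z$ is $\lambda z=(G^\top w)_-$, which implies $w^\top Gz=-\lambda\|z\|_2^2$. Define $u$ and $\mu$ as in Lemma~\ref{lem:G}(b). Since $\|w\|_2^2=w^\top(\bar r+Gz)$, we get $V=u^\top r$. Lemma~\ref{lem:G}(b) and the Cauchy--Schwarz inequality give
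\[
\|u\|_2^2/c^2\le(\lambda\|z\|_2+2\|\mu\|_2)^2\le(\lambda+2)(\lambda\|z\|_2^2+2\|\mu\|_2^2).
\]
Also $\|w\|_2^2\ge\|u\|_2^2+2\|\mu\|_2^2$. Hence $V\ge\bigl(1+\frac1{(\lambda+2)c^2}\bigr)\|u\|_2^2$. Combining this with $V^2\le\|u\|_2^2\|r\|_2^2$ proves the contraction.

For $K=\lceil4L\rceil$ we have $\lambda\le1$, so $\lceil8c^2\ln(1/\varepsilon)\rceil$ steps suffice. Each of them takes $2K+1$ products.
\end{proof}

\begin{remark}
For $K=1$ the theorem gives the steepest descent count $L^2c^2$. Acceleration removes one factor $L$ but leaves $c^2$. In the maximum norm, Theorem~\ref{thm:opt} shows that about $c$ steps suffice, each of which must be computed to an accuracy of about $1/c$. We shall do this with about $L\sqrt c$ products per step.
\end{remark}

\subsection{An inner iteration for the maximum norm}
Let $\pi\in\R^N$ be positive and let $H\in\R^{N\times N}$. We want to minimize
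\[
\Phi(Hz)\quad\text{over }z\in[0,1]^N,\qquad\text{where }\Phi(v)=\pi^\top\exp(v).
\]
We are given a number $R\ge1$ and a matrix $P\ge0$ without zero columns such that
\begin{equation}\label{eq:P}
|H|\le RP,\qquad P\one\le\one .
\end{equation}
A Euclidean method would pay for the diameter $\sqrt N$ of the box. Algorithm~\ref{alg:inner} instead uses a diagonal metric that changes with the gradient of $\Phi$. This coupling is Sherman's \cite{sher2017}. Jambulapati, Jin, Sidford and Tian \cite{jjst2022} used it to obtain a comparable rate, up to logarithmic factors, for regularized box-simplex games; see also \cite{jati2023}. We need an explicit form, and we prove it in full.

\begin{algorithm}[htp]
\caption{Inner iteration}\label{alg:inner}
Put $t_k=(4+k/(8R))^2$, $\alpha_{k+1}=t_{k+1}-t_k$ and $z_0=s_0=m_0=v_0=0$. For $k=0,\dots,K-1$, compute
\begin{align*}
\hat v_{k+1}&=(t_kv_k+\alpha_{k+1}Hz_k)/t_{k+1},& w_{k+1}&=\pi\circ\exp(\hat v_{k+1}),\\
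m_{k+1}&=m_k+\alpha_{k+1}H^\top w_{k+1},& z_{k+1}&=\min\bigl\{\one,\ (m_{k+1})_-/(P^\top w_{k+1})\bigr\},\\
s_{k+1}&=s_k+\alpha_{k+1}z_{k+1},& v_{k+1}&=(Hs_{k+1}-\tfrac12Pz_{k+1}^2)/t_{k+1}.
\end{align*}
Return $\tilde z=s_K/t_K$.
\end{algorithm}

Since $Hs_k$ can be updated recursively, one step multiplies once by each of $H$, $H^\top$, $P$ and $P^\top$.

\begin{lemma}\label{lem:inner}
Under \eqref{eq:P}, the output of Algorithm~\ref{alg:inner} lies in $[0,1]^N$, and
\[
\Phi(H\tilde z)\le\Phi(Hz)+(32R/K)^2\,\Phi(0)\qquad\text{for all }z\in[0,1]^N .
\]
\end{lemma}

\begin{proof}
Put $\hat v_0=0$, $w_0=\pi$ and $\zeta_k=\frac12Pz_k^2$. Then $0\le\zeta_k\le\frac12\one$. Also $s_k/t_k\in[0,1]^N$, because $\alpha_1+\dots+\alpha_k=t_k-16$. Define
\[
\|y\|_{(k)}^2=w_k^\top y^2,\qquad T_k(v)=\Phi(\hat v_k)+w_k^\top(v-\hat v_k),\qquad \Gamma_k(z)=\sum_{j=1}^k\alpha_jT_j(Hz).
\]
Thus $T_k$ is the tangent of $\Phi$ at $\hat v_k$, and $\Gamma_k$ is affine with gradient $m_k$. For every $k\ge0$,
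\begin{equation}\label{eq:argmin}
z_k\ \text{minimizes}\ \Gamma_k(z)+\tfrac12w_k^\top Pz^2\ \text{over}\ [0,1]^N .
\end{equation}
We use the following elementary bounds, valid for $|y|\le\frac14$:
\begin{equation}\label{eq:exp}
\tfrac25y^2\le e^y-1-y\le\tfrac35y^2,\qquad |e^y-1|\le\tfrac65|y|,\qquad \tfrac34\le e^y\le\tfrac43 .
\end{equation}

\textbf{Step 1: the weights change slowly.} Let $\phi_k=v_k-\hat v_k$ and $\psi_k=\hat v_{k+1}-v_k$. Fix $k$ and write
\[
\alpha=\alpha_{k+1},\qquad d=z_{k+1}-z_k,\qquad \xi=P|d|,\qquad \Delta=\zeta_{k+1}-\zeta_k .
\]
From \eqref{eq:P}, the inclusion $z_k,z_{k+1}\in[0,1]^N$ and the Cauchy--Schwarz inequality,
\[
\xi\le\one,\qquad |Hd|\le R\xi,\qquad |\Delta|\le\xi,\qquad \xi^2\le Pd^2 .
\]
The definition of $t_k$ gives $\alpha R\le\sqrt{t_{k+1}}/4$ and $1\le\sqrt{t_{k+1}}/4$. By the algorithm,
\begin{equation}\label{eq:rec}
t_{k+1}v_{k+1}=t_kv_k+\alpha Hz_{k+1}-\Delta .
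\end{equation}
Hence $t_{k+1}\phi_{k+1}=\alpha Hd-\Delta$, and so
\begin{equation}\label{eq:phibound}
|\phi_{k+1}|\le\frac{\xi}{2\sqrt{t_{k+1}}}\le\frac18\one .
\end{equation}
Similarly, $t_{k+1}\psi_k=\alpha\bigl(H(z_k-s_k/t_k)+\zeta_k/t_k\bigr)$, which gives $|\psi_k|\le(2R\alpha/t_{k+1})\one\le\frac18\one$. Since $\phi_0=0$, we have $|\phi_k+\psi_k|\le\frac14\one$ for all $k$. As $w_{k+1}=w_k\circ\exp(\phi_k+\psi_k)$, the bounds \eqref{eq:exp} yield
\begin{equation}\label{eq:w}
\tfrac34w_k\le w_{k+1}\le\tfrac43w_k,\qquad |w_{k+1}-w_k|\le\tfrac65\,w_k\circ(|\phi_k|+|\psi_k|).
\end{equation}

\textbf{Step 2: a nonincreasing quantity.} By \eqref{eq:exp} and \eqref{eq:w},
\[
\Phi(v_{k+1})\le T_{k+1}(v_{k+1})+\tfrac35\|\phi_{k+1}\|_{(k+1)}^2,\qquad
T_{k+1}(v_k)\le\Phi(v_k)-\tfrac3{10}\|\psi_k\|_{(k)}^2 .
\]
Since $T_{k+1}$ and $\Gamma_k$ are affine, \eqref{eq:rec} and the definition of $\Gamma_k$ give
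\begin{align*}
t_{k+1}T_{k+1}(v_{k+1})&=t_kT_{k+1}(v_k)+\alpha T_{k+1}(Hz_{k+1})-w_{k+1}^\top\Delta,\\
\Gamma_{k+1}(z_{k+1})-\Gamma_k(z_k)&=\alpha T_{k+1}(Hz_{k+1})+m_k^\top d .
\end{align*}
The function in \eqref{eq:argmin} is quadratic with Hessian $\operatorname{diag}(P^\top w_k)$, so
\[
m_k^\top d+w_k^\top\Delta\ge\tfrac12w_k^\top Pd^2\ge\tfrac12\|\xi\|_{(k)}^2 .
\]
For $U_k=t_k\Phi(v_k)-\Gamma_k(z_k)$, these relations combine to
\begin{equation}\label{eq:U}
U_{k+1}-U_k\le\tfrac35t_{k+1}\|\phi_{k+1}\|_{(k+1)}^2-\tfrac3{10}t_k\|\psi_k\|_{(k)}^2-\tfrac12\|\xi\|_{(k)}^2-(w_{k+1}-w_k)^\top\Delta .
\end{equation}
We bound the last term by \eqref{eq:w}, the inequality $\frac65y_1y_2\le\frac3{10}t_ky_1^2+\frac6{5t_k}y_2^2$, and $t_k\ge16$:
\begin{align*}
|(w_{k+1}-w_k)^\top\Delta|&\le\tfrac65\bigl(\|\phi_k\|_{(k)}+\|\psi_k\|_{(k)}\bigr)\|\xi\|_{(k)}\\
&\le\tfrac3{10}t_k\bigl(\|\phi_k\|_{(k)}^2+\|\psi_k\|_{(k)}^2\bigr)+\tfrac3{20}\|\xi\|_{(k)}^2 .
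\end{align*}
By \eqref{eq:phibound} and \eqref{eq:w}, $t_{k+1}\|\phi_{k+1}\|_{(k+1)}^2\le\frac13\|\xi\|_{(k)}^2$. So \eqref{eq:U} shows that $V_k=U_k+\frac3{10}t_k\|\phi_k\|_{(k)}^2$ satisfies
\[
V_{k+1}-V_k\le\bigl(\tfrac9{10}\cdot\tfrac13+\tfrac3{20}-\tfrac12\bigr)\|\xi\|_{(k)}^2\le0 .
\]
In particular, $U_K\le V_0=16\Phi(0)$.

\textbf{Step 3: the output.} Let $z\in[0,1]^N$. We have $T_j\le\Phi$ and $w_K^\top Pz^2\le\Phi(\hat v_K)\le\frac43\Phi(v_K)$. Hence \eqref{eq:argmin} gives
\[
\Gamma_K(z_K)\le(t_K-16)\Phi(Hz)+\tfrac23\Phi(v_K).
\]
Moreover, $H\tilde z=v_K+\zeta_K/t_K$, so $\Phi(v_K)\ge(1-\frac1{2t_K})\Phi(H\tilde z)$. Therefore
\[
(t_K-2)\Phi(H\tilde z)\le(t_K-\tfrac23)\Phi(v_K)\le16\Phi(0)+(t_K-16)\Phi(Hz).
\]
The claim follows because $t_K-2\ge K^2/(64R^2)$.
\end{proof}

\subsection{Convergence in the maximum norm}
Let $L=1+\|A\|_\infty$ and
\begin{equation}\label{eq:Pdef}
P=\frac1{2L}\begin{bmatrix}|A|+I&|A|+I\\|A|+I&|A|+I\end{bmatrix}.
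\end{equation}
For $\delta\ge1$, condition \eqref{eq:P} holds with $H=\delta G$ and $R=2L\delta$. One inner step then costs four products. The next lemma shows that the box contains a good step.

\begin{lemma}\label{lem:step}
Let $F$ be regular, $\gamma\ge\max\{1,c_\infty\}$, $r\in\R^n$ and $\eta,\delta>0$. Put $\pi=\exp(\eta\bar r)$. Then some $z\in[0,1]^{2n}$ satisfies
\[
\Phi(\delta Gz)\le e^{-\delta/\gamma}\bigl(\Phi(0)+ne^{4\delta}\bigr).
\]
\end{lemma}

\begin{proof}
From each pair $\{i,n+i\}$ select one index $j$ with $\bar r_j\le0$. Let $\iota\in\{0,1\}^{2n}$ be the indicator vector of the $n$ selected indices. Let $w\ge0$ with $\one^\top w=1$, and define $u$ and $\mu$ as in Lemma~\ref{lem:G}(b). Then $\|u\|_1=1-2\|\mu\|_1$ and $\iota^\top w\ge\|\mu\|_1$. By that lemma and $\gamma\ge1$,
\[
\min_{z\in[0,1]^{2n}}w^\top(Gz-4\iota)=-\|(G^\top w)_-\|_1-4\iota^\top w
\le-\frac{1-2\|\mu\|_1}\gamma-2\|\mu\|_1\le-\frac1\gamma .
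\]
The minimax theorem gives one $z\in[0,1]^{2n}$ that works for all such $w$, that is, $Gz\le4\iota-\gamma^{-1}\one$. It remains to note that $\pi_j\le1$ at the selected indices.
\end{proof}

Algorithm~\ref{alg:main} works in phases, each of which tries to halve the residual. The number $\gamma$ is a running estimate of $c_\infty$.

\begin{algorithm}[htp]
\caption{Inverse-free iteration for the maximum norm}\label{alg:main}
Put $x=x^{(0)}$ and $\gamma=1$. While $\|F(x)\|_\infty>\varepsilon\|F(x^{(0)})\|_\infty$, carry out the following phase.
\begin{enumerate}
\item Put $\tilde x=x$, $\rho=\|F(x)\|_\infty$ and
\[
\lambda=\ln(8n\gamma),\quad\delta=\min\{\gamma,\lambda\},\quad\eta=\frac{10\lambda}\rho,\quad K=\bigl\lceil128L\sqrt{\gamma\delta}\,\bigr\rceil,\quad J=\Bigl\lceil\frac{24\lambda\gamma}\delta\Bigr\rceil .
\]
\item Repeat the following at most $J$ times, stopping as soon as $\|F(\tilde x)\|_\infty\le\rho/2$. Put $r=F(\tilde x)$. Run $K$ steps of Algorithm~\ref{alg:inner} with $\pi=\exp(\eta\bar r)$, $H=\delta G$, $R=2L\delta$ and $P$ from \eqref{eq:Pdef}. Add $(\delta/\eta)(\tilde z'-\tilde z'')$ to $\tilde x$.
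\item If $\|F(\tilde x)\|_\infty\le\rho/2$, set $x=\tilde x$. Otherwise keep $x$ and double $\gamma$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $F$ be regular. Put $c=\max\{1,c_\infty\}$, $\kappa=(1+\|A\|_\infty)c$ and $\ell=\log(2nc)$. For all $b$ and $x^{(0)}$, Algorithm~\ref{alg:main} stops after
\[
O\bigl(\kappa(\sqrt{c\ell}+\ell)\log(1/\varepsilon)\bigr)
\]
products. Its output satisfies $\|F(x)\|_\infty\le\varepsilon\|F(x^{(0)})\|_\infty$ and $\|x-x_*\|_\infty\le c_\infty\varepsilon\|F(x^{(0)})\|_\infty$.
\end{theorem}

\begin{proof}
We first show that a phase with $\gamma\ge c$ halves the residual. Put $\theta=\delta/\gamma$, so that $1/\gamma\le\theta\le1$, and let
\[
\Psi(\tilde x)=\one^\top\exp\bigl(\eta\,\overline{F(\tilde x)}\bigr).
\]
Consider one repetition in step 2, leading from $\tilde x$ to $\tilde x_{\rm new}$. Here $\Phi(0)=\Psi(\tilde x)$. Since $\|F(\tilde x)\|_\infty>\rho/2$, we have $\Phi(0)>e^{5\lambda}\ge8n\gamma e^{4\delta}$. Hence $ne^{4\delta}\le\theta\Phi(0)/8$, and Lemma~\ref{lem:step} gives
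\[
\min_{z\in[0,1]^{2n}}\Phi(Hz)\le e^{-\theta}(1+\theta/8)\Phi(0)\le e^{-7\theta/8}\Phi(0)\le(1-\theta/2)\Phi(0).
\]
The choice of $K$ ensures $(32R/K)^2\le\theta/4$. We apply Lemma~\ref{lem:G}(a) to $(\delta/\eta)\tilde z$ and then use Lemma~\ref{lem:inner}. This gives
\[
\Psi(\tilde x_{\rm new})\le\Phi(H\tilde z)\le(1-\theta/4)\Psi(\tilde x).
\]
At the start of the phase, $\Psi\le2ne^{10\lambda}\le e^{11\lambda}$. If all $J$ repetitions are made, then at the end $\Psi\le e^{11\lambda-\theta J/4}\le e^{5\lambda}$. This implies $\|F(\tilde x)\|_\infty\le\rho/2$, as claimed.

Consequently $\gamma$ is doubled only when $\gamma<c$, and $\gamma<2c$ throughout. A phase uses $O(JK)=O(W(\gamma))$ products, where
\[
W(\gamma)=L\gamma\lambda\sqrt{\gamma/\delta}=L\gamma\max\{\lambda,\sqrt{\gamma\lambda}\}.
\]
The function $W$ is increasing and $W(2\gamma)\ge2W(\gamma)$. So the unsuccessful phases together cost $O(W(2c))$. There are at most $\lceil\log_2(1/\varepsilon)\rceil$ successful phases, each of cost $O(W(2c))$. This proves the bound on the number of products. Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:slope} gives the zero $x_*$ and the error estimate.
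\end{proof}

\subsection{GAVE and LCP}
The two-block reformulation behind \eqref{eq:sor} and \eqref{eq:fpi} transfers Theorem~\ref{thm:main} to GAVE. The normalizations in the next two corollaries can always be achieved by scaling the data.

\begin{corollary}\label{cor:gave}
Let GAVE \eqref{eq:gave} be regular with $\|D\|_\infty\le1$. Let $c\ge1$ bound $\|(C-D\Lambda)^{-1}\|_\infty$ on $\cD$, and put $\ell=\log(2nc)$. A vector $x$ with $\|Cx-D|x|-g\|_\infty\le\varepsilon\|g\|_\infty$ can be found, without knowing $c$, with
\[
O\bigl((1+\|C\|_\infty)\,c\,(\sqrt{c\ell}+\ell)\log(1/\varepsilon)\bigr)
\]
multiplications by $C$, $D$, $|C|$, $|D|$ and their transposes.
\end{corollary}

\begin{proof}
For the unknown $(x,y)$, take
\[
A=\begin{bmatrix}0&I\\C&-D\end{bmatrix},\qquad E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\g\end{bmatrix}.
\]
If $y-\Lambda x=f_1$ and $Cx-Dy=f_2$, then $(C-D\Lambda)x=f_2+Df_1$. So this system is regular with $c_\infty\le1+2c$. Run Algorithm~\ref{alg:main} from $0$ with tolerance $\varepsilon/2$, and use the identity $Cx-D|x|-g=(Cx-Dy-g)+D(y-|x|)$.
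\end{proof}

The LCP asks for $z$ with $\min\{z,Mz+q\}=0$. If $M$ is a P-matrix, that is, all its principal minors are positive, then
\[
\chi=\max\bigl\{\|(I-\Theta+\Theta M)^{-1}\|_\infty:\ \Theta\text{ diagonal},\ 0\le\Theta\le I\bigr\}
\]
is finite. It is the error bound constant of Chen and Xiang \cite{chxi2006}, and $\chi\ge1$.

\begin{corollary}\label{cor:lcp}
Let $M$ be a P-matrix with $\|M\|_\infty\le1$, and put $\ell=\log(2n\chi)$. For every $q$, a vector $z\ge0$ with $\|\min\{z,Mz+q\}\|_\infty\le\varepsilon\|q\|_\infty$ can be found with $O(\chi(\sqrt{\chi\ell}+\ell)\log(1/\varepsilon))$ multiplications by $M$, $|M|$ and their transposes.
\end{corollary}

\begin{proof}
Take $C=(I+M)/2$, $D=(I-M)/2$ and $g=-q/2$. The matrices $|C|$ and $|D|$ differ from $|M|/2$ only on the diagonal. With $\Theta=(I+\Lambda)/2$,
\[
(C-D\Lambda)^{-1}=\bigl(I+(M-I)\Theta\bigr)^{-1}=I-(M-I)(I-\Theta+\Theta M)^{-1}\Theta .
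\]
So Corollary~\ref{cor:gave} applies with $c=1+2\chi$. For its output $x$, put $z=|x|+x$ and $s=|x|-x$. Then $\min\{z,s\}=0$, and therefore
\[
|\min\{z,Mz+q\}|\le|Mz+q-s|=2\bigl|Cx-D|x|-g\bigr| . \qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}
The first example shows that no scalar parameter in \eqref{eq:sor} or \eqref{eq:fpi} covers the regular class. The second gives a lower bound on the number of products.

\begin{example}\label{ex:unstable}
Let $\Pi$ be the permutation matrix of a $3$-cycle and let $A=I+\frac13\Pi$. Then $\det(A-\Lambda)=\prod_i(1-\Lambda_{ii})+\frac1{27}>0$ on $\cD$, so the AVE is regular. The matrix $A^{-1}$ has the eigenvalue $\mu=6/(5+\mathrm i\sqrt3)$, with $\operatorname{Re}\mu=15/14$. Choose $b$ such that $x_*>0$. Near the solution both iterations are affine.

The iteration matrix of \eqref{eq:fpi} has the eigenvalue $1-\tau+\tau\mu$, whose real part exceeds $1$ for all $\tau>0$.

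The iteration matrix of \eqref{eq:sor} has the eigenvalues $s_1^2$ and $s_2^2$, where $s_1+s_2=\omega\sqrt\mu$, $s_1s_2=\omega-1$ and $\operatorname{Re}\sqrt\mu>1$. Suppose that $|s_2|\le|s_1|=\varrho\le1$. Then $|\omega-1|\le\varrho^2$, which gives $0\le\varrho+(\omega-1)/\varrho\le\omega$. Hence
\[
\omega\operatorname{Re}\sqrt\mu=\bigl(\varrho+(\omega-1)/\varrho\bigr)\cos(\arg s_1)\le\omega,
\]
a contradiction. Thus the solution is an unstable fixed point of both methods for all $\tau,\omega>0$.
\end{example}

Join two indices $i$ and $j$ if $A_{ij}\ne0$ or $A_{ji}\ne0$. We call a method \emph{local} if, started at $0$, its approximation after $K$ products vanishes at all indices at distance more than $K$ from the support of $b$. Unpreconditioned Krylov methods and gradient methods are local. So are Algorithms~\ref{alg:two} and~\ref{alg:main}. Indeed, at an index $i$ that has not been reached, $w_i'=w_i''$. As long as $(A^\top u)_i=0$, the entries $i$ and $n+i$ of \eqref{eq:Gt} are nonnegative, so $z_i'$ and $z_i''$ stay at zero.

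\begin{example}\label{ex:chain}
We adapt the usual chain construction for lower bounds. Let $a,c\ge1$ and $m=\lceil ac\rceil$. Let $Z$ be the shift $(Zx)_j=x_{j-1}$, with $x_0=0$, and put
\[
A=(a+1+1/c)I-aZ .
\]
Let $b$ have its first $m$ entries equal to $1$ and the others equal to $0$. For $\Lambda\in\cD$ we have $\|(A-\Lambda)x\|_p\ge\|x\|_p/c$. Hence $c_p\le c$, and $(1+\|A\|_p)c\le5ac$.
\end{example}

\begin{proposition}\label{pro:lower}
In Example~\ref{ex:chain}, let $n>m+K$. If a local method finds $x$ with $\|F(x)\|_p\le\varepsilon\|b\|_p$ after $K$ products, then $K\ge ac\,(\ln(1/\varepsilon)-4)$.
\end{proposition}

\begin{proof}
Put $N=m+K+1$ and $\varrho=1+1/(ac)$. Let $u_j=\varrho^j$ for $j\le N$ and $u_j=0$ for $j>N$. Then $((A-I)^\top u)_j=0$ for $j<N$, and $x_j=0$ for $j\ge N$. Since $F(x)\le(A-I)x-b$, we get $u^\top F(x)\le-u^\top b\le-m$.

From $\|u\|_1\le m\varrho^{N+1}$ and $\|u\|_\infty\le\varrho^{N+1}$ we obtain $\|u\|_{p^*}\le m^{1/p^*}\varrho^{N+1}$. H\"older's inequality and $m+2\le4ac$ now give
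\[
\|F(x)\|_p\ge m^{1/p}\varrho^{-(N+1)}\ge e^{-4-K/(ac)}\|b\|_p . \qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:con}
Optimizing the whole correction of FPI, instead of one scalar, gives an iteration that converges under the exact condition for unique solvability. Its contraction factor in the maximum norm is $c_\infty/(1+c_\infty)$. The correction solves a convex problem, so its computation can be accelerated even when the equation is not monotone. Up to logarithms, this solves every regular AVE with $\kappa\sqrt c\le\kappa^{3/2}$ products, and every normalized P-matrix LCP with $\chi^{3/2}$ products.

We have not determined whether the factor $\sqrt c$ is necessary. The bounds are not polynomial in the input length, since $c$ can be exponentially large. The constants in Algorithm~\ref{alg:main} were chosen to keep the proofs short, and we have not tested the methods numerically.

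\begin{thebibliography}{99}
\bibitem{alct2023} J. H. Alcantara, J.-S. Chen and M. K. Tam. Method of alternating projections for the general absolute value equation. \emph{J. Fixed Point Theory Appl.}, 25:39, 2023.

\bibitem{alle2022} J. H. Alcantara and C.-p. Lee. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets. Preprint, 2022.

\bibitem{chxi2026} C. Chen and Y. Xia. Linear flip complexity of the Gauss--Southwell rule for absolute value equations. arXiv:2609.12763, 2026.

\bibitem{chyh2023} C. Chen, D. Yu and D. Han. Exact and inexact Douglas--Rachford splitting methods for solving large-scale sparse absolute value equations. \emph{IMA J. Numer. Anal.}, 43:1036--1060, 2023.

\bibitem{chxi2006} X. Chen and S. Xiang.om Computation of error bounds for P-matrix linear complementarity problems. \emph{Math. Program.}, 106:513--525, 2006.

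\bibitem{survey} M. Hlad\'ik, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. \emph{Comput. Optim. Appl.}, 93:435--488, 2026.

\bibitem{jjst2022} A. Jambulapati, Y. Jin, A. Sidford and K. Tian. Regularized box-simplex games and dynamic decremental bipartite matching. In \emph{Proc. ICALP}, 2022.

\bibitem{jati2023} A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. In \emph{Proc. NeurIPS}, 2023.

\bibitem{ke2020} Y.-F. Ke. The new iteration algorithm for absolute value equation. \emph{Appl. Math. Lett.}, 99:105990, 2020.

\bibitem{kema2017} Y.-F. Ke and C.-F. Ma. SOR-like iteration method for solving absolute value equations. \emph{Appl. Math. Comput.}, 311:195--202, 2017.

\bibitem{kmny1991} M. Kojima, N. Megiddo, T. Noma and A. Yoshise. \emph{A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems}. Lecture Notes in Computer Science 538, Springer, 1991.

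\bibitem{llch2024} J. Liu, T. Luo, C. Chen and D. Han. SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters. arXiv:2412.12608, 2024.

\bibitem{mang2007} O. L. Mangasarian. Absolute value equation solution via concave minimization. \emph{Optim. Lett.}, 1:3--8, 2007.

\bibitem{mame2006} O. L. Mangasarian and R. R. Meyer. Absolute value equations. \emph{Linear Algebra Appl.}, 419:359--367, 2006.

\bibitem{nemi1992} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8:153--175, 1992.

\bibitem{nest2005} Yu. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103:127--152, 2005.

\bibitem{oepr1964} W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numer. Math.}, 6:405--409, 1964.

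\bibitem{rohn1989} J. Rohn. Systems of linear interval equations. \emph{Linear Algebra Appl.}, 126:39--78, 1989.

\bibitem{sher2017} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{Proc. STOC}, 2017.

\bibitem{waxi2026} H. Wang and Y. Xia. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346, 2026.

\bibitem{wuli2018} S.-L. Wu and C.-X. Li. The unique solution of the absolute value equations. \emph{Appl. Math. Lett.}, 76:195--200, 2018.

\bibitem{wush2021} S.-L. Wu and S.-Q. Shen. On the unique solution of the generalized absolute value equation. \emph{Optim. Lett.}, 15:2017--2024, 2021.

\bibitem{xiqh2025} J. Xie, H.-D. Qi and D. Han. Randomized iterative methods for generalized absolute value equations: solvability and error bounds. \emph{SIAM J. Optim.}, 35:1731--1760, 2025.

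\bibitem{ye2011} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.}, 36:593--603, 2011.

\bibitem{zahl2023} M. Zamani and M. Hlad\'ik. Error bounds and a condition number for the absolute value equations. \emph{Math. Program.}, 198:85--113, 2023.
\end{thebibliography}

\end{document}
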